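# On the Bit Complexity of the Product Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Product Knapsack Problem (PKP) asks for a set of items of total weight at most $C$ whose profits, positive or negative, have the largest product. The known exact algorithm performs $O(nC)$ operations on products of up to $n$ profits. Consider $n$ items with $b$-bit rational profits and non-negative integer weights, taking $d$ distinct values of which the largest is $W$. We give a randomized, always correct algorithm that uses $\tilde O(b(n+\min\{dC,W^2\}))$ expected bit operations, including all arithmetic on long products. A second algorithm, based on recent results on $(\min,+)$-convolution, is correct with probability at least $2/3$ and uses $\tilde O(nb+C\,W^{0.917}b^{O(1)})$ expected bit operations, which is truly subquadratic in $C$. Both exploit the fact that the optimal solutions for all capacities up to $C$, with ties broken consistently, can be visited by $\tilde O(C)$ insertions and deletions of single items.

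**Keywords** Knapsack problem · Dynamic programming · Bit complexity · Randomized algorithms

## 1 Introduction

In the classical *Knapsack Problem* (KP) profits are added, so the value of a solution is hardly longer than a single profit. When profits are multiplied, it can be as long as the whole input. D'Ambrosio, Furini, Monaci and Traversi [11] introduced this variant, the *Product Knapsack Problem*:

(PKP) *input*: Items $N=\{1,\dots,n\}$ with integer weights $w_j$ and non-zero rational profits $p_j$, and a positive integer capacity $C$.

*objective*: Maximize $\prod_{j\in S}p_j$ over all $S\subseteq N$ with $\sum_{j\in S}w_j\le C$.

The empty product is 1, as in the recursion of [11]. Unless stated otherwise, $0\le w_j\le C$. Let $W=\max_j|w_j|$, and let $d$ be the number of distinct weights. The *size* of a positive fraction $x/y$, not necessarily reduced, is $\log_2\max\{x,y\}$. The integer $b\ge1$ bounds the size of every $|p_j|$.

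Time is measured in bit operations on a random access machine, and $\tilde O$ hides factors polynomial in $\log(2nbWC)$. We use that products, and logarithms to a given precision, can be computed in near-linear time [4].

*Preprocessing.* Put $a_j=|p_j|$, and put $e_j=1$ if $p_j<0$ and $e_j=0$ otherwise. Write $a(S)=\prod_{j\in S}a_j$, $w(S)=\sum_{j\in S}w_j$ and $e(S)=\sum_{j\in S}e_j \bmod 2$. It suffices to solve, for both $\sigma\in\{0,1\}$ and for strictly positive weights,

$$\max\{a(S): w(S)\le C,\ e(S)=\sigma\}. \tag{1}$$

Indeed, as in [11], an item of negative weight can be packed in advance and replaced by its removal, which has weight $-w_j$ and profit $1/p_j$. Among the items of weight zero, a best subset consists of those with $a_j>1$. A best subset of the other parity, if one exists, is obtained by toggling the negative item that causes the least loss. These subsets are combined with the solutions of (1) in $\tilde O(nb)$ time.

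*Previous results.* PKP is weakly NP-hard. This was stated in [11], and complete proofs were given by Halman et al. [12] and by Pferschy, Schauer and Thielen [18], who also gave an approximation scheme. To our knowledge, the best exact algorithm stated for PKP is the dynamic program of [11]. It performs $O(nC)$ operations on numbers of up to $nb$ bits, hence $\tilde O(bn^2C)$ bit operations.

More is known for KP. After sorting, it can be solved with $O(n+dC)$ arithmetic operations [3, 15]. Bringmann [6] and Jin [13] obtained $\tilde O(n+W^2)$ operations; see also Vaughn [19]. Following the subquadratic $(\min,+)$-convolution algorithm of Alman and Vassilevska Williams [2], Zhou [20] and Chen, Mao and Zhang [9] reached $\tilde O(n+W^{1.834+\varepsilon})$, up to a polynomial in the bit length of the profits.

Taking logarithms does not transfer these running times to PKP. Two competing solutions may differ in $\Theta(W)$ items, and the general separation bound for their log-values is then only $2^{-\Theta(Wb)}$. At this precision the algorithms of [6, 13] take about $bW^3$ bit operations. Those of [9, 20] would take about $bW^{2.834}$ even if their dependence on the bit length were linear.

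*Paper contribution.* We show that long products can be handled at the amortized cost of single profits.

**Theorem 1** *A randomized algorithm that always returns an optimal solution and its exact value solves PKP in expected time*

$$\tilde O\big(b\,(n+\min\{dC,\;W^2\})\big).$$

*The bound $\tilde O(b(n+W^2))$ also holds for integer weights of either sign.*

Since $d\le n$, this improves the bit complexity bound of [11] by a factor of at least $n$, up to logarithms, in its leading term. The time is near-linear in $nb$ whenever $W\le\sqrt n$.

Call $\rho\in(1,2)$ *admissible* if the $(\min,+)$-convolution of two arrays of $m$ integers of $B$ bits can be computed deterministically in time $m^\rho(B\log m)^{O(1)}$. By an algorithm of Liu, $\rho=1.834$ is admissible [20, Sect. 1.1 and Lemma 3.9].

**Theorem 2** *For every admissible $\rho$, PKP with weights in $[0,C]$ can be solved with probability at least $2/3$ in expected time $\tilde O(nb+C\,W^{\rho/2}b^{O(1)})$. In particular, expected time $\tilde O(nb+C^{1.917}b^{O(1)})$ suffices.*

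In Sect. 2 we show how to store and compare the solutions of a dynamic programming table. The main new tool is Proposition 2. In Sect. 3 we prove the two theorems and a conditional lower bound. Sect. 4 contains some conclusions.

## 2 Representing and comparing solutions

In this section and in Sect. 3.1, weights are non-zero integers of either sign. Let $\Lambda=c\lceil\log_2(2nWC)\rceil$ for a sufficiently large integer constant $c$. All list lengths and all bounds $T$ below are polynomial in $2nWC$.

### 2.1 Canonical sets and walks

The *type* of a set $S$ is $\tau(S)=(w(S),e(S))\in\mathbb Z\times\mathbb Z_2$. Its *mass* is $m(S)=\sum_{j\in S}|w_j|$, and its *trace* on an item set $R$ is $S\cap R$.

Each item has a tie-breaking integer $t_j$ of $O(\Lambda)$ bits, to be chosen later, and $t(S)=\sum_{j\in S}t_j$. Sets are totally ordered by comparing lexicographically the additive *key*

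$$\Big(\ln a(S),\ t(S),\ \sum_{j\in S}2^j\Big).$$

"Best" always refers to the largest key. A set $S\subseteq I$ is *canonical in $I$* if it is the best subset of $I$ of its type.

**Observation 1** *If $S$ is canonical in $I$ and $R\subseteq I$, then $S\cap R$ is canonical in $R$.*

Otherwise, replacing $S\cap R$ by a better subset of $R$ of the same type would improve $S$. The next observation follows from $|\ln(x/y)|\ge|x-y|/\max\{x,y\}$.

**Observation 2** *A positive fraction $\beta\ne1$ of size at most $B$ satisfies $|\ln\beta|\ge2^{-B}$.*

A *walk* of length $M$ is a sequence of sets $\emptyset=P_0,P_1,\dots,P_M$ in which consecutive sets differ in one item. It is stored as the list of these items, and a set on the walk is stored as its position. Deleting the steps outside $R$ gives a walk through the traces on $R$.

After $\tilde O(M)$ preprocessing, the type, mass and $t$-value of every $P_u$ are available from prefix sums. We can also test whether $P_u=P_v$, find the largest element of $P_u\triangle P_v$, and list this difference, in time $\tilde O(1)$ per operation or listed element. To this end, store each $P_u$ as a binary trie over the item indices, obtained from the previous one by copying a path. A dictionary gives the same name to identical subtries, and a comparison descends only into pairs of subtries with different names.

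A *$T$-table on $I$* is a family of subsets of $I$, of mass at most $T$ and of distinct types, together with a walk in $I$ of length $O(T\Lambda^3)$ through them. It has at most $4T+2$ members. Their values $a(S)$ are not stored.

### 2.2 Comparing products along a walk

The following structure adapts to products the method that Karczmarz, Nadara and Sokołowski [14] devised for sums of rationals in shortest path computations. Like theirs, it uses the random shifts of Miller, Peng and Xu [16].

**Proposition 1** *Given a walk of length $M$, let $y_v=a(P_v)$. A query $(u,v,\beta)$, where $\beta$ is a positive fraction, asks for the sign of $\beta y_u-y_v$. Any sequence of queries, each of which may depend on earlier answers, can be answered without error in expected time $\tilde O\big(Mb+\sum(b+\operatorname{size}\beta)\big)$.*

*Proof* Assume $M\ge2$, and put $D=\lceil\log_2(M+1)\rceil+4$ and $\lambda=6D+3$. Level $i\ge0$ accepts queries with $\operatorname{size}\beta\le b\lambda^i$. An external query goes to the lowest level that accepts it. If $\lambda^i>M$, the query is evaluated directly, in time $\tilde O(b\lambda^i)$. We describe a level with $\lambda^i\le M$.

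*Approximate test.* The *anchors* are the at most $2M/\lambda^i$ positions divisible by $\lambda^i$. Put $\eta=2^{-b\lambda^{i+1}}/\lambda$. We precompute floating point approximations of $y_v$, with relative error at most $\eta/32$, at all anchors. This is done by multiplying the exact products between consecutive anchors and rounding to $O(b\lambda^{i+1})$ bits after each multiplication, in total time $\tilde O(Mb)$.

Given a query, round $u$ and $v$ down to anchors and absorb the omitted factors into $\beta$. Its size is now at most $3b\lambda^i$. In time $\tilde O(b\lambda^i)$, the approximations either answer the query or certify that

$$|\ln(\beta y_u/y_v)|\le\eta. \tag{2}$$

In the second case we add the edge $uv$, labelled $\beta$, to a graph on the anchors.

*Clustering.* Each anchor $v$ independently draws an integer $k\ge0$ with probability $2^{-k-1}$ and sets $\delta_v=\min\{k,D\}$. It has a score $s(v)$, a center $c(v)$ and a fraction $\gamma_v$, initially $\delta_v$, $v$ and $1$. While some edge $uv$ has $s(v)<s(u)-1$, we set

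$$s(v)=s(u)-1,\qquad c(v)=c(u),\qquad \gamma_v=\gamma_u/\beta,$$

where the label $\beta$ is inverted if necessary so that (2) holds in this orientation. Scores increase within $[0,D]$, so each anchor is updated, and has its edges scanned, at most $D$ times.

By induction, $\gamma_v$ is a product of labels or their inverses along a route of $\delta_{c(v)}-s(v)\le D$ edges from $c(v)$ to $v$. Hence

$$\operatorname{size}\gamma_v\le3Db\lambda^i,\qquad |\ln(\gamma_vy_v/y_{c(v)})|\le D\eta. \tag{3}$$

When no update applies, $s(v)\ge\delta_x-\operatorname{dist}(x,v)$ for every anchor $x$. Thus $c(v)$ maximizes this expression.

Anchors with the same center are kept in a balanced search tree ordered by $\gamma_vy_v$, with equal values sharing a node. Reinserting an updated anchor takes $O(\log M)$ comparisons. By (3), these are queries accepted by level $i+1$. Two anchors already in the same tree are compared by their ranks, without any query.

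*Answering a query that satisfies (2).* Suppose $c(u)=c(v)$ after the updates. By (2) and (3), the fraction $\beta\gamma_v/\gamma_u$ has size at most $b\lambda^{i+1}$, and its logarithm has absolute value at most $(2D+1)\eta<2^{-b\lambda^{i+1}}$. By Observation 2 it equals 1. The query therefore compares $\gamma_uy_u$ with $\gamma_vy_v$, and the tree answers it.

We maintain $O(\log M)$ independent clusterings. If $c(u)\ne c(v)$ in all of them, we evaluate the query directly in time $\tilde O(Mb)$.

*Running time.* All answers are exact, so the queries reaching level $i$, and hence its graph, are independent of the shifts of level $i$. Ignore for the moment the truncation at $D$. Map each outcome of the shifts to the outcome obtained by adding 3 to the shift of the first maximizer of $\delta_x-\operatorname{dist}(x,u)$. This map is injective and divides probabilities by 8. In its image one anchor leads by at least 3 at $u$, so it is the unique maximizer at both $u$ and its neighbor $v$.

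Truncation has an effect with probability at most $1/32$. Hence $c(u)=c(v)$ with probability at least $1/16$ in each clustering, and direct evaluation is needed with probability at most $1/M$.

Apart from the anchor updates, a query at level $i$ thus costs $\tilde O(b\lambda^i)$ in expectation. Regardless of the number of queries, level $i$ performs $\tilde O(M/\lambda^i)$ anchor updates and sends $\tilde O(M/\lambda^i)$ queries to the next level. Each of these costs $\tilde O(b\lambda^{i+1})$. Summing over the $O(\log M)$ levels, and using $\lambda=O(\log M)$, proves the bound. □

### 2.3 Reducing a list to a table

Proposition 1 is useful only for sets on a short walk. Short spanning paths in set systems are a classical tool in range searching [7]. Here their existence comes from Observation 1: the trace of a canonical set on a random sample is determined by its type, and a light sample allows few types. Our lists will also contain non-canonical sets, so the algorithm enforces this property one sampling rate at a time.

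**Proposition 2** *Let $P$ and $Q$ be walks of total length $M$ on disjoint subsets of $I$. Consider a list of $q$ sets $P_u\cup Q_v$, each of mass at most $T$. In expected time $\tilde O(b(M+q+T))$ one can compute a $T$-table that consists of listed sets and contains every listed set that is canonical in $I$.*

*Proof* Let $L=\lfloor\log_2T\rfloor+1$. For each item occurring in the walks, draw independently an integer $\xi_j\ge0$ with $\Pr[\xi_j\ge i]=2^{-i}$. Put

$$R_i=\{j:\ \xi_j\ge i,\ |w_j|\le T/2^i\},\qquad i=0,\dots,L.$$

These sets are nested, $R_0$ contains all listed sets, and $R_L=\emptyset$. We claim that, with probability at least $1/2$, the following hold for all listed $S,S'$ and all $i\le k\le L$:

$$m(S\cap R_k)\le\Lambda T/2^k, \tag{4}$$

$$S\cap R_k=S'\cap R_k\ \Longrightarrow\ |(S\triangle S')\cap R_i|\le8\Lambda\,2^{k-i}. \tag{5}$$

We use the Chernoff bound $\Pr[X\ge x]\le2^{-x}$, valid for a sum $X$ of independent $[0,1]$-valued variables and $x\ge6\,\mathbb E X$. The variable $2^km(S\cap R_k)/T$ is such a sum with mean at most 1, so (4) fails with probability at most $2^{-\Lambda}$.

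For (5), let $Z=S\triangle S'$. Since $m(Z)\le2T$, at most $2^{k+1}$ items of $Z$ have $|w_j|>T/2^k$. If $Z$ has more than $\Lambda2^k$ other items, it misses $R_k$ with probability at most $e^{-\Lambda}$. Otherwise $\mathbb E|Z\cap R_i|\le(\Lambda+2)2^{k-i}$, and the conclusion of (5) fails with probability at most $2^{-\Lambda}$. A union bound proves the claim.

The algorithm runs through stages $i=L-1,\dots,0$, each consisting of three steps.

1. Sort the surviving sets lexicographically by $(\tau(S\cap R_L),\dots,\tau(S\cap R_{i+1}))$.
2. Build a walk through their traces on $R_i$, in this order, by listing consecutive symmetric differences.
3. For each type, find the best of these traces having that type. Discard every set whose trace on $R_i$ is not the best of its type.

Steps 1 and 2 use the restrictions of $P$ and $Q$ to $R_i$, preprocessed as in Sect. 2.1. Step 3 applies Proposition 1 to the new walk, with $O(q)$ queries having $\beta=1$. Ties are resolved by the $t$-values and the largest differing index. By Observation 1, a canonical set is never discarded, whatever the random choices.

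We now bound the length of the walk in stage $i$, assuming (4) and (5). For each $k>i$, the earlier stages ensure that distinct surviving traces on $R_k$ have distinct types. By (4), there are $O(\Lambda T/2^k)$ such traces. Moreover, sets with the same trace on $R_k$ are consecutive in the sorted order.

For two consecutive sets, let $k\ge i+1$ be the least index at which their traces agree. By (5), the pair contributes at most $8\Lambda2^{k-i}$ steps. There are at most $q$ pairs with $k=i+1$. A pair with $k\ge i+2$ has different traces on $R_{k-1}$, so for each such $k$ there are $O(\Lambda T/2^k)$ pairs. Reaching the first trace from $\emptyset$ takes at most $T$ steps. The total length is therefore

$$O(\Lambda q+L\Lambda^2T). \tag{6}$$

After stage 0 and the removal of duplicates, at most one set of each type survives. We repeat steps 1 and 2 with $i=0$ on these $O(T)$ sets. By (6), the resulting walk has length $O(T\Lambda^3)$.

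If any walk exceeds its bound during construction, we restart from the original list with new random choices. The expected number of attempts is at most 2, and each takes the stated expected time. □

## 3 Dynamic Programming and computational complexity

### 3.1 Adding items of the same type

As in [3, 15], we add all items of one type at once, using concavity. Our comparisons have unequal costs, so we arrange the search to make the expensive ones rare.

**Proposition 3** *Let $\mathcal F$ be a $T$-table on $I$, and let $K$ be a set of items of one common type, disjoint from $I$. In expected time $\tilde O(b(T+|K|))$ one can compute a $T$-table on $I\cup K$ containing every set $S$ such that $S$ is canonical in $I\cup K$, $m(S)\le T$ and $S\cap I\in\mathcal F$.*

*Proof* Sort $K$ by decreasing key, and let $Q_k$ consist of its first $k$ items. These sets form a walk. A canonical set meets $K$ in some $Q_k$.

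Let $g$ be the common type. The types with weight in $[-T,T]$ split into maximal chains $\theta,\theta+g,\theta+2g,\dots$, of total length $4T+2$. Fix a chain and number its positions. Position $x$ is *occupied* if $\mathcal F$ has a member $S_x$ of that type. For a target position $z$, rank the occupied positions in three groups:

1. those with $0\le z-x\le|K|$, by decreasing key of the candidate $S_x\cup Q_{z-x}$;
2. those with $x<z-|K|$, by decreasing $x$;
3. those with $x>z$, by increasing $x$.

Suppose that $x<x'$ and that $x'$ precedes $x$ at $z$. Then $z\ge x'$, and we claim that $x'$ also precedes $x$ at $z+1$. This is immediate if $z+1-x>|K|$. Otherwise both positions are in the first group at $z$ and at $z+1$. The candidate of $x'$ gains item number $z+1-x'$ of $K$, while that of $x$ gains a later item, of smaller key. This proves the claim.

For each dyadic block $B$ of positions we compute its first-ranked position as a function of $z$. By the claim, this function is non-decreasing, so it is stored as at most $|B|$ intervals. When a block $B$ is merged with the following block $B'$, the targets at which $B'$ wins form a suffix of the chain. Binary search finds this suffix with $O(\log T)$ comparisons.

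Comparing the candidates of $x\in B$ and $x'\in B'$ is a query of Proposition 1 on the walk of $\mathcal F$, in which $\beta$ is a product of $x'-x<|B|+|B'|$ numbers $a_j$. A merge therefore costs $\tilde O(b(|B|+|B'|))$, and all merges in all chains cost $\tilde O(bT)$.

This yields the best candidate of each type, and every $S$ in the statement is among them. We delete those of mass greater than $T$ and apply Proposition 2. □

**Proposition 4** *Problem (1) can be solved without error in expected time $\tilde O(b(n+dC))$.*

*Proof* Set $t_j=0$ and $T=C$. Start from the table $\{\emptyset\}$ and apply Proposition 3 to each of the at most $2d$ item types. If (1) is feasible, its best solution $E$ is canonical and has mass at most $C$. By Observation 1 and induction, every table contains the trace of $E$ on the items processed so far. We return the best feasible member of the last table, found by Proposition 1, or report that there is none. □

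### 3.2 A bound in terms of the largest weight

We follow Bringmann's partition of the items [6], in the form described by Vaughn [19]. Two additional points need attention: the densities $(\ln a_j)/w_j$ are expensive to compare exactly, and exchanges must preserve the sign.

**Observation 3** *Given a set of items of positive weight, one can find a prefix in density order, either of prescribed cardinality or longest within a weight budget, in time $\tilde O(b(n+W^2))$.*

*Proof* Approximate the densities within $\epsilon=2^{-2b}/(4nW)$ and sort the approximations. Cut the list into runs at gaps larger than $2\epsilon$. The runs are in the correct order, and densities within a run differ by less than $2^{-2b}/W$. By Observation 2, items of equal weight in one run have equal $a_j$.

Only the run in which the prefix ends must be sorted exactly. It contains at most $W$ distinct pairs $(w_j,a_j)$, and comparing $a_i^{w_j}$ with $a_j^{w_i}$ takes time $\tilde O(bW)$. □

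We use the following result [19, Theorem 4]. Earlier statements of this kind appear in [6, 8, 13].

**Proposition 5** (Vaughn) *Let $X,Y$ be multisets of integers in $[1,W]$, where $|X|=r\ge1$ and each value occurs at most $\mu$ times in $X$. If $r^2\ge512\mu W\lceil\log_2(2r)\rceil$ and the sum of $Y$ is at least $256\mu W^2/r$, then $X$ and $Y$ have a common positive subset sum.*

**Observation 4** *Let $r$ be an integer with $r\ge1$ and $r^2\ge512\mu W\lceil\log_2(2n)\rceil$. Let $X,Y$ be disjoint item sets such that $|X|\ge2r$, each absolute weight occurs at most $\mu$ times in $X$, and $m(Y)\ge512\mu W^2/r+W$. Then there are non-empty $X'\subseteq X$ and $Y'\subseteq Y$ with $m(X')=m(Y')$ and $e(X')=e(Y')$.*

*Proof* Take two disjoint $r$-subsets of $X$, and split $Y$ into two sets of mass at least $256\mu W^2/r$. Proposition 5 gives two disjoint pairs of subsets of equal mass. If the parities disagree in both pairs, they agree in the union of the pairs. □

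**Proposition 6** *Problem (1) can be solved without error in expected time $\tilde O(b(n+W^2))$.*

*Proof* Among the items with $a_j>1$, let $G$ be the longest prefix in non-increasing density order that has weight at most $C$. Replace each $j\in G$ by its *removal*, with data $(-w_j,1/a_j,e_j)$. Call the other items *additions*, and call these two sets the *sides*. From now on $w_j$ and $a_j$ denote the new data. We seek a best set of weight at most the capacity left by $G$ and of parity $\sigma+e(G)$.

Put $\phi_j=(\ln a_j)/|w_j|$. Since $G$ is a density prefix,

$$\phi_i+\phi_j\le0\quad\text{for } i,j \text{ on opposite sides}. \tag{7}$$

*The partition.* On each side, repeat the following until all its items are assigned. Let $\mu$ be the least power of two that bounds the multiplicity of every weight among the unassigned items. Let $J$ consist of the unassigned items whose weight has multiplicity greater than $\mu/2$, and put $s=|J|$. The $\lceil s/2\rceil$ items of $J$ with the smallest $\phi_j$ form a new *part*. The rest of $J$ is its *buffer* and stays unassigned.

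While $\mu$ is unchanged, $s$ at least halves in every round. We thus obtain parts $N_1,\dots,N_k$, in order of creation, with $k=O(\log^2 2n)$. By Observation 3, finding $G$ and the parts takes time $\tilde O(b(n+W^2))$.

For the part $N_i$ created with parameters $\mu$ and $s$, put $r=\lfloor s/8\rfloor$ and

$$\Delta_i=\begin{cases}\lceil512\mu W^2/r\rceil+3W&\text{if } r^2\ge512\mu W\lceil\log_2(2n)\rceil,\\ sW&\text{otherwise.}\end{cases}$$

The part has $d_i\le\min\{2s/\mu,W\}$ distinct weights. In the first case $r\ge s/16$, and in the second $s^2=O(\mu W\log2n)$. In both cases

$$d_i\Delta_i=O(W^2\log2n). \tag{8}$$

*Proximity.* Set $t_j=-(k+1-i)|w_j|$ for $j\in N_i$. Assume the problem is feasible, and let $E$ be its best solution, with additions $E^+$ and removals $E^-$. We first show that

$$|m(E^+)-m(E^-)|\le2W. \tag{9}$$

Any two items contain a non-empty subset of even parity. If $m(E^-)\ge m(E^+)+2W$, deleting such a subset from $E^-$ preserves feasibility and increases the value, which is impossible. For the other direction, if $G$ omits an item whose original $a_j$ exceeds 1, the remaining capacity is less than $W$, and the bound follows from feasibility. Otherwise every addition has $a_j\le1$. Then $|E^+|\le1$, since deleting a non-empty even subset of $E^+$ would increase the key. This proves (9).

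Next we show that $m(E\cap N_i)\le\Delta_i$. Only the first case in the definition of $\Delta_i$ needs an argument. The buffer $B$ has at least $4r$ items, so one of the following applies.

- $|B\setminus E|\ge2r$. If $m(E\cap N_i)\ge512\mu W^2/r+W$, apply Observation 4 to $X=B\setminus E$ and $Y=E\cap N_i$. Replacing $Y'$ by $X'$ preserves the type. It does not decrease the value, by the choice of the part. It increases $t$, because buffer items belong to later parts. This contradicts the choice of $E$.
- $|B\cap E|\ge2r$. Let $X=B\cap E$, and let $Y$ be the portion of $E$ on the opposite side. If $m(Y)\ge512\mu W^2/r+W$, Observation 4 gives a non-empty set $X'\cup Y'\subseteq E$ of type $(0,0)$. Deleting it does not decrease the value, by (7), and increases $t$, again a contradiction. So $m(Y)<512\mu W^2/r+W$, and (9) gives the bound.

*Dynamic programming.* Process the parts by non-decreasing $\Delta_i$. For part $N_i$, apply Proposition 3 to each of its at most $2d_i$ types, with $T=k\Delta_i$. The trace of $E$ on the processed items is canonical and has mass at most $T$, so it belongs to every table. We extract $E$ from the last table as in Proposition 4. The expected time is $\tilde O(b(n+k\sum_id_i\Delta_i))$, which is $\tilde O(b(n+W^2))$ by (8). □

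*Proof of Theorem 1* After preprocessing, apply Proposition 4 or Proposition 6, whichever has the smaller bound. The value of the solution is computed by a product tree in time $\tilde O(nb)$. Eliminating negative weights preserves $n$, $b$ and $W$, which gives the last assertion. □

### 3.3 A subquadratic bound in terms of the capacity

We return to (1) with positive weights, and assume that it is feasible. Draw the $t_j$ independently and uniformly from $\{1,\dots,10n\}$, and let $E$ be the best solution. By the isolation lemma [17], with probability at least $9/10$ no other feasible set has the same pair $(a(E),t(E))$. We condition on this event. Then, for every $I$, the set $E\cap I$ is the unique maximizer of $(a,t)$ among the subsets of $I$ of its type.

The idea is to merge tables on *overlapping* item sets. Solutions that agree on a random overlap differ in few items, so short numbers suffice to compare them. Put $h=2\Lambda^3$. A family is *$R$-close* if any two members with the same trace on $R$ differ in at most $h$ items.

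**Proposition 7** *Let $\rho$ be admissible, and let $I$ be the disjoint union of $R,I_1,I_2$. For $i=1,2$, let $\mathcal F_i$ be a family of $O(T)$ subsets of $R\cup I_i$, given on a walk in $R\cup I_i$ of length $\tilde O(T)$. In expected time $\tilde O(TW^{\rho/2}b^{O(1)})$ one can compute a $T$-table on $I$ with the following property. If $w(E\cap I)\le T$, and each $\mathcal F_i$ is $R$-close and contains $E\cap(R\cup I_i)$, then the table contains $E\cap I$.*

*Proof* Group both families by their traces on $R$. Choose a base set in each group, and ignore members that differ from it in more than $h$ items. If the families are $R$-close, nothing is lost.

Let $\mathcal A\subseteq\mathcal F_1$ and $\mathcal B\subseteq\mathcal F_2$ be groups with the same trace. Their *candidates* are the sets $A\cup(B\setminus R)$ with $A\in\mathcal A$ and $B\in\mathcal B$. Any two of them differ in at most $4h$ items. If $|\mathcal A||\mathcal B|\le W^\rho$, we list all candidates.

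Otherwise put $K_2=4h+1$ and $K_1=2^{4hb}\cdot4h(10nK_2+2)$. Give item $j$ an integer score within 1 of $K_1\ln a_j+K_2t_j$. If $E\cap I$ is a candidate, its total score exceeds that of every other candidate of its type. Indeed, by Observation 2 a larger value of $a$ contributes at least $K_12^{-4hb}$ to the difference, which outweighs the $t$-terms and the rounding errors. For equal values of $a$, a larger $t$ contributes at least $K_2>4h$.

Relative to its base set, each member has a weight in $[-hW,hW]$ and a score of $\tilde O(b)$ bits, both computable in time $\tilde O(b)$. Form an array for each group and each parity, holding the largest relative score for each relative weight. Missing entries receive a sufficiently negative number. Four $(\max,+)$-convolutions of length $O(hW)$ now give a candidate of maximum score for each type, if array indices are appended as low-order bits to identify the maximizers. We list these candidates.

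Up to a factor $\tilde O(b^{O(1)})$, the work for the two groups, beyond reading them, and the number of listed candidates are at most

$$\min\{|\mathcal A||\mathcal B|,\,W^\rho\}\le W^{\rho/2}\sqrt{|\mathcal A||\mathcal B|}\le W^{\rho/2}(|\mathcal A|+|\mathcal B|).$$

The sum over all traces is $O(TW^{\rho/2})$. We delete candidates of weight greater than $T$ and apply Proposition 2, using the walk of $\mathcal F_1$ and the restriction of the walk of $\mathcal F_2$ to $I_2$. □

We call this operation a *merge over $R$*. The following procedure $\mathrm{Tab}(I,T)$ returns a $T$-table on $I$. Its second step is the color coding of [5, 10].

1. Delete the items heavier than $T$. Let $H$ consist of the remaining items heavier than $T/\Lambda^3$, and let $L_0$ consist of the others.
2. Color $H$ at random with $\Lambda^6$ colors. For each color, use Proposition 2 to form a table from $\emptyset$ and the singletons. Merge these tables successively over $\emptyset$. Do this $\Lambda$ times independently, and reduce the union of the results to a table $\mathcal H$ by Proposition 2. If $L_0=\emptyset$, return $\mathcal H$.
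3. Independently put each item of $L_0$ into $R$ with probability $1/\Lambda$, and otherwise into $I_1$ or $I_2$ with equal probabilities. Call $\mathrm{Tab}(R\cup I_i,\lfloor(1/2+1/\Lambda)T\rfloor)$ for $i=1,2$. Merge the results over $R$ into a $T$-table $\mathcal L$ on $L_0$.
4. For $i=1,\dots,\Lambda$, obtain $L_i$ by keeping each item of $L_{i-1}$ independently with probability $1/2$. Then, for $i=\Lambda-1,\dots,0$, replace $\mathcal H$ by its merge over $L_{i+1}$ with $\{S\cap L_i:S\in\mathcal L\}$. This merge is a table on $H\cup L_i$. Return $\mathcal H$.

*Proof of Theorem 2* We call $\mathrm{Tab}(N,C)$ and return the best feasible member of the resulting table.

The recursion has depth $O(\log 2C)$. At depth $i$ the bounds $T$ sum to at most $C(1+2/\Lambda)^i=O(C)$, and the expected total number of items is at most $n(1+1/\Lambda)^i=O(n)$. A call performs $\Lambda^{O(1)}$ merges and $\tilde O(b(|I|+T))$ further expected work. This gives the running time. Every call has $T\ge1$, so there are $O(C\log 2C)$ calls.

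For correctness, consider a call with $w(E\cap I)\le T$. We check the hypotheses of Proposition 7 in each step.

In step 2, a set of weight at most $T$ has fewer than $\Lambda^3$ items of $H$, so all families are $\emptyset$-close. A coloring separates the items of $E\cap H$ with probability at least $1/2$. Hence $E\cap H\in\mathcal H$, except with probability $2^{-\Lambda}$.

In step 3, $w(E\cap(R\cup I_i))$ has mean at most $(1/2+1/(2\Lambda))T$, and the squared weights in $E\cap L_0$ sum to at most $T^2/\Lambda^3$. By Hoeffding's inequality, the bound passed to a recursive call is violated with probability at most $e^{-\Lambda/2}$. Conditioned on the set $R\cup I_i$, the output of that call is independent of $R$, and each item of the set lies in $R$ independently with probability $2/(\Lambda+1)\ge1/\Lambda$. Two members differing in more than $h$ items thus agree on $R$ with probability at most $e^{-\Lambda}$.

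In step 4, $L_\Lambda=\emptyset$ except with probability $n2^{-\Lambda}$, in which case the initial $\mathcal H$ contains the trace of $E$ on $H\cup L_\Lambda$. The current table $\mathcal H$ on $H\cup L_{i+1}$ is $L_{i+1}$-close, because each member has fewer than $\Lambda^3$ items of $H$. The samples are independent of $\mathcal L$, so two traces on $L_i$ differing in more than $h$ items agree on $L_{i+1}$ with probability at most $2^{-h}$.

Altogether, one of these events fails in the call with probability $O(\Lambda(n+T^2)e^{-\Lambda/2})$. For a large constant $c$ in $\Lambda$, the sum over all calls is below $1/10$. If no event fails, induction shows that every call returns a table containing $E\cap I$. Including the isolation step, the success probability is at least $4/5$. Of the two instances (1), only one whose parity yields an optimal PKP solution needs to succeed. The last assertion follows from $\rho=1.834$ and $W\le C$. □

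### 3.4 The dependence on the capacity

A routine reduction shows that the exponent of $C$ in Proposition 4 is unlikely to be improvable.

**Proposition 8** *Under the Strong Exponential Time Hypothesis, assumed also for randomized algorithms, no algorithm solves PKP in time $C^{1-\varepsilon}(nb)^{O(1)}$ for a fixed $\varepsilon>0$, even for positive integer profits.*

*Proof* Under this hypothesis, Subset Sum with $k$ positive integers $s_j\le U$ and target $U$ cannot be solved in time $U^{1-\varepsilon'}k^{O(1)}$ for any $\varepsilon'>0$ [1]. Append $k$ zeros to such an instance, and put

$$M=kU^2+3,\qquad p_j=M+s_j,\qquad w_j=U+1+s_j,\qquad C=k(U+1)+U.$$

A feasible set has at most $k$ items. If it has fewer, its value is at most $(M+U)^{k-1}<M^k$. A set of $k$ items whose numbers $s_j$ sum to $x$ is feasible exactly when $x\le U$. Its value is then at least $M^k+xM^{k-1}$ and at most $M^ke^{x/M}<M^k+(x+1)M^{k-1}$.

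Hence the optimum is at least $M^k+UM^{k-1}$ exactly when some subset sums to $U$. Since $n=2k$, $C=O(kU)$ and $b=O(\log 2kU)$, the claim follows. □

## 4 Conclusions

We have shown that PKP can be solved exactly in $\tilde O(b(n+\min\{dC,W^2\}))$ expected bit operations and, with bounded error, in time truly subquadratic in the capacity. The algorithms store a short walk through the solutions of a table in place of their long values. The results are theoretical: the hidden logarithmic factors are large, and we have not tested the algorithms computationally.

Two questions remain open. One is whether Theorem 1 has a deterministic counterpart. The other is whether PKP can be solved in time $\tilde O(n+W^{2-\delta})\,b^{O(1)}$ for some $\delta>0$, as KP now can [9, 20]. Theorem 2 gives such a bound only when $C\le W^{1.083-\delta}$.
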